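# The Square-Root Law for Kernelized Hopfield Models: Exact Memory Capacity of a Learned Feature Map

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random memories a Kernelized Hopfield Model (KHM) can store when its linear feature map $\mathbb R^d\to\mathbb R^D$ is trained on them. Storage means that the normalized features form a spherical code with inner products at most $\rho$. Let $p$ be the measure of the corresponding spherical cap. For $D\ll d\le 1/(p\,\mathrm{poly}(D))$, we prove that the capacity is
$$(1+o(1))\sqrt{dD\log D\,/\,p}.$$
Optimal spherical codes have at least $1/p$ points, so for subexponential $d$ even the best feature map attains at most half of their exponent. We also prove three further results. (i) We find the capacity for every $d$ up to $\mathrm{poly}(D)$ factors, which gives the required feature dimension. (ii) We show that a square-root barrier persists for nonlinear maps and arbitrary memory distributions. (iii) We give a polynomial-time algorithm that comes within a factor $O(\sqrt{\log D})$ of the capacity.

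## 1 Introduction

We ask how much memory capacity a modern Hopfield model gains by learning its kernel. Given memories $\Xi=[\xi_1,\dots,\xi_M]\in\mathbb R^{d\times M}$, a KHM [2] updates a query by
$$x\mapsto \Xi\cdot\mathrm{Softmax}\big(\beta\,\Phi(\Xi)^{\mathsf T}\Phi(x)\big),$$
where $\Phi:\mathbb R^d\to\mathbb R^D$ is trained on $\Xi$. For linear $\Phi$ this is an attention head of dimension $D$ with tied query and key weights. For unit features, retrieval is controlled by the separation
$$\Delta^\Phi_{\min}=1-\max_{\mu\ne\nu}\langle\Phi(\xi_\mu),\Phi(\xi_\nu)\rangle .$$

Hu, Wu and Liu [1] maximize the number of well-separated memories over both $\Phi$ and $\Xi$, and show that optimal spherical codes attain the maximum. For a given $\Xi$ they then pose two problems: choose a large enough $D$, and find a linear $\Phi$ that turns $\Xi$ into an optimal code. They propose the algorithm U-Hop+ for the second problem.

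However, a linear map has only $dD$ parameters, while the memories are exponentially many and are not ours to choose. The existence of a large code does not show that training can reach it. The capacity of a trained KHM on given memories has therefore remained unknown. We compute it for random memories, the setting in which Cover and Gardner [6, 7] computed the capacity of the trained perceptron.

**Contributions.**

- **Exact Capacity.** We prove a sharp threshold, including the leading constant (Theorem 2.1). A fixed orthogonal projection stores about $p^{-1/2}$ memories, and optimal training multiplies this by $\sqrt{dD\log D}$. The upper bound covers every linear map, and hence every training method.
- **The Cost of Optimal Codes.** A linear map reaches the size of the optimal code only if $d$ is that large, up to $\mathrm{poly}(D)$ factors (Theorem 2.2). Nonlinear maps need a comparable description length (Theorem 2.3). So for subexponential $d$, the second problem of [1] has no solution on random memories at full load. Corollary 3.2 answers the first problem.
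- **Efficient Learning.** A sequence of $O(\log\log D)$ orthogonalized Hebbian updates, followed by one least-squares step, stores $\Omega(\sqrt{dD/p})$ memories (Theorem 3.1).

**Organization.** Section 2 states the capacity results. Section 3 gives the algorithm and the required feature dimension. Appendix A discusses related work, and Appendix B contains the proofs.

**Notations.** We write $|x|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\cos(x,y)=\langle x,y\rangle/(|x||y|)$. Fix $\rho_0\in(0,1/2)$. The level $\rho\in[\rho_0,1-\rho_0]$ may vary with $D$. Positive constants $c,C$ depend only on $\rho_0$ and may change between occurrences. Limits are taken as $D\to\infty$, and "w.h.p." means with probability tending to one.

## 2 Main Theory

**Assumption 1.** The memories $\xi_1,\xi_2,\dots$ are independent and uniform on $\mathbb S^{d-1}$, and $d\ge D$.

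A linear map has rank at most $d$, so the case $D>d$ reduces to $D=d$. A linear map also absorbs any invertible change of coordinates. The results of this section therefore hold for centered Gaussian memories with any nonsingular covariance.

### 2.1 Exact Capacity of Linear Feature Maps

**Definition 2.1 (Learned Capacity).** For $W\in\mathbb R^{D\times d}$ let $\Phi_W(x)=Wx/|Wx|$. We say that $W$ *stores* $\xi_1,\dots,\xi_M$ at level $\rho$ if every $W\xi_\mu$ is nonzero and $\Delta_{\min}^{\Phi_W}\ge1-\rho$. The *learned capacity* $M^\star$ is the largest $M$ for which some $W$ stores $\xi_1,\dots,\xi_M$.

Equivalently, every query whose feature has angle less than $\frac12\arccos\rho$ from $\Phi_W(\xi_\mu)$ gives $\xi_\mu$ the strictly largest attention weight.

**Remark 1.** The maps in [1] are linear and send the sphere to the sphere. Read literally, they are isometries and change no separation. Normalizing the output gives a larger class, which contains every linear map that sends the stored memories to unit vectors.

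Let $p(t)=\mathbb P(\langle u,v\rangle>t)$ for independent uniform $u,v\in\mathbb S^{D-1}$, and put
$$p=p(\rho)=(1+o(1))\frac{(1-\rho^2)^{(D-1)/2}}{\rho\sqrt{2\pi D}}.\tag{2.1}$$
Let $A$ be the largest size of a code in $\mathbb S^{D-1}$ with inner products at most $\rho$. The greedy Chabauty–Shannon–Wyner bound gives $A\ge1/p$.

**Theorem 2.1 (Square-Root Law).** There is a constant $C_\star$ such that, if $2D\le d\le D^{-C_\star}/p$, then for every fixed $\epsilon>0$, w.h.p.
$$(1-\epsilon)\,D(d-D)\log D\ \le\ p\,(M^\star)^2\ \le\ (1+\epsilon)\,D(d+5D)\log D .$$
In particular, if also $d/D\to\infty$, then
$$\frac{M^\star}{\sqrt{dD\log D/p}}\to1\quad\text{in probability.}$$

*Proof Sketch.* Say that two memories *collide* if their features have cosine above $\rho$. A fixed projection avoids all collisions with probability about $e^{-M^2p/2}$. Collisions decorrelate once $W$ changes by a relative amount $D^{-1/2}$, so there are about $D^{dD/2}$ effectively different maps. The threshold is where these two quantities balance.

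The upper bound needs a geometric fact: no linear distortion lowers the collision probability. The lower bound uses a second moment over projections, Gaussian concentration, and a repair step. See Appendices B.2 and B.3. ∎

### 2.2 Distance from the Optimal Spherical Code

**Theorem 2.2 (All Input Dimensions).** For every $d\ge D$, w.h.p.
$$D^{-C}\le \frac{M^\star}{\min\{A,\ \max\{d,\sqrt{d/p}\}\}}\le D^{C}.$$

*Proof.* See Appendix B.4. ∎

Up to these factors, capacity grows like $\sqrt d$ until $d=1/p$. It then grows like $d$ until it reaches $A$. The next result shows that the barrier does not depend on linearity or on Assumption 1.

**Theorem 2.3 (Arbitrary Feature Maps).** Let $\mathcal F$ be a class of maps into $\mathbb S^{D-1}$. Let $V$ be the VC dimension of the family of sets $\{(x,x'):\langle\Phi(x),\Phi(x')\rangle>\rho\}$, $\Phi\in\mathcal F$. For $M$ independent memories from any one distribution, assuming the event is measurable,
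$$\mathbb P\big(\exists\,\Phi\in\mathcal F:\ \Delta^\Phi_{\min}\ge1-\rho\big)\le(2A)^{2V}e^{-M(M-1)/(4A)} .$$

*Proof.* See Appendix B.4. ∎

The capacity is thus $O(\sqrt{(V+1)A\log A})$. If the maps are described by $b$ bits, then $V\le b$.

We next express Theorem 2.1 in terms of temperature. In [1], $\Phi(\Xi)$ is called a *memory code* if $\Delta\ge\beta^{-1}\log(2(M-1)/R_\Phi)$, where $\Delta=\Delta^\Phi_{\min}$ and $R_\Phi=\sqrt{\Delta/2}$. This is the same as
$$M-1\le\sqrt{\Delta/8}\;e^{\beta\Delta}.\tag{2.2}$$

**Corollary 2.4 (Memory Codes).** Let $\beta=\lambda D$ with $\lambda>0$ fixed. Let $d/D\to\infty$ and $\log d=o(D)$. Define $\rho_D$ and $M_\beta$ by
$$M_\beta=\sqrt{(1-\rho_D)/8}\;e^{\beta(1-\rho_D)}=\sqrt{dD\log D/p(\rho_D)} .$$
Fix $\epsilon>0$. If $M\le(1-\epsilon)M_\beta$, then w.h.p. some $\Phi_W(\Xi)$ is a memory code. If $M\ge(1+\epsilon)M_\beta$, then w.h.p. none is.

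*Proof.* The first expression decreases in $\rho_D$ and the second increases. By (2.1), for large $D$ they cross once, and $\rho_D$ tends to the root in $(0,1)$ of
$$\lambda(1-\rho)=-\tfrac14\log(1-\rho^2).$$
The right side of (2.2) increases in $\Delta$. Both claims now follow from Theorem 2.1 at level $\rho_D$. ∎

When the memories can be chosen freely, greedy codes give the same equation with $\frac12$ in place of $\frac14$. The largest memory code is therefore exponentially larger than $M_\beta$ for every $\lambda>0$.

## 3 Polynomial-Time Algorithm for Near-Optimal Memory Capacity

### 3.1 Learning the Feature Map

The algorithm builds $W$ one block of columns at a time. Each block pushes apart the pairs that are still too close. It also adds noise to all other pairs, so the step sizes shrink geometrically.

Multiply each memory by an independent $\chi_d$ variable. This makes it standard Gaussian and does not change its feature. For a small constant $\tau$ and a large constant $C_1$, set
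$$J=\lceil\log_2\log D\rceil,\quad n_j=\lfloor2^{-j-1}d\rfloor,\quad\sigma_j=\frac{\tau4^{-j}}{\sqrt D},\quad \ell_j=-2-2^{1-j},\quad H=C_1\log D,\quad H'=\frac{16H}{\sqrt{\rho_0}}.$$
Split $\xi_\mu=(g_\mu,z^1_\mu,\dots,z^{J+1}_\mu)$, where $g_\mu\in\mathbb R^D$ and $z_\mu^j\in\mathbb R^{n_j}$ for $j\le J$.

For a pair $e=(\mu,\nu)$ with $\mu<\nu$, define the initial excess
$$b_e^0=D\big(\cos(g_\mu,g_\nu)-\rho\big).$$
Let $a_e$ and $a_e'$ be its gradients in $g_\mu$ and $g_\nu$. Call $e$ *active* if $|b^0_e|\le H$ and every other pair $e'$ meeting $e$ has $b^0_{e'}<-H'$. Active pairs are disjoint.

We use two subroutines. **Steer** (Lemma B.7) orthogonalizes a padded Hebbian matrix $\sum_\mu\delta_\mu z_\mu^{\mathsf T}$. It returns a matrix $E$ and standard Gaussian vectors $\gamma_\mu$ with $Ez_\mu\approx\delta_\mu+\sigma\gamma_\mu$. **Repair** (Lemma B.6) relocates a few features by least squares.

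**Algorithm 1.**

1. For $j=1,\dots,J$:
   - Put $m_e^j=(b_e^{j-1}-\ell_j)_+$ for every pair $e$.
   - For each active $e=(\mu,\nu)$ put $\delta^j_\mu=-m^j_ea_e/|a_e|^2$. Put $\delta^j_\mu=0$ for all other indices.
   - Compute $(E_j,\gamma^j)=\mathrm{Steer}(\delta^j,\sigma_j,z^j)$. Abort if the hypothesis of Lemma B.7 fails.
   - For every pair put $\zeta_e^j=\sigma_j(\langle a_e,\gamma^j_\mu\rangle+\langle a'_e,\gamma^j_\nu\rangle)$ and $b_e^j=b_e^{j-1}-m_e^j+\zeta_e^j$.
2. Using the last block, obtain $E_{J+1}$ by applying Repair to the endpoints of the bad pairs defined in Appendix B.5.
3. Return $W=[I_D,E_1,\dots,E_{J+1}]$.

**Theorem 3.1.** There is a constant $c_1>0$ with the following property. If $D\log^4D\le d\le D^{-C_\star}/p$ and $M^2\le c_1dD/p$, then w.h.p. Algorithm 1 returns a matrix that stores all $M$ memories at level $\rho$. It uses $\mathrm{poly}(M,d)$ operations of exact linear algebra.

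*Proof.* See Appendix B.5. ∎

### 3.2 Required Feature Dimension

**Corollary 3.2.** Fix $\rho$, let $M\to\infty$, and suppose $C\log M\le d\le M/(\log M)^C$ for a large enough $C$. W.h.p. the least $D$ for which some $W$ stores $M$ random memories is
$$\frac{2\log(M^2/d)}{\log\big(1/(1-\rho^2)\big)}+O(\log\log M).$$

*Proof.* Call the main term $D_0$, so that $D_0\asymp\log M$. Take $D=\lfloor D_0\pm C'\log\log M\rfloor$. By (2.1), for large $C'$ the quantity $\sqrt{d/p}$ is respectively above or below $M$ by any prescribed power of $D$. In the first case $d\le1/p$, so $A\ge\sqrt{d/p}$. Theorem 2.2 gives storage in the first case and excludes it in the second. Storability is monotone in $D$. ∎

## 4 Discussion and Conclusion

The capacity of a trained KHM depends both on the room available on the feature sphere and on the number of trainable parameters. On random memories it is the geometric mean of $1/p$ and $dD\log D$. For subexponential $d$, training improves the prefactor and leaves the exponent unchanged.

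**Limitations.**

- We require all memories to be separated, as [1] does. If a vanishing fraction may be discarded, a fixed projection already handles any $M=o(1/p)$.
- For bounded $d/D\ge2$, we determine the capacity only up to a constant factor.
- Algorithm 1 misses the capacity by a factor of order $\sqrt{\log D}$. We do not know whether an efficient algorithm can close this gap.
- Our upper bounds apply to U-Hop+, but we prove no lower bound for that algorithm.

# Appendix

## A Related Works

**Modern and Kernelized Hopfield Models.** Exponential capacity with a fixed kernel is studied in [3, 4, 5]. Kernel learning is introduced in [2], and its connection to spherical codes is developed in [1]. To our knowledge, no earlier work determines the capacity of the best linear feature map for a given random memory set.

**Capacity under Optimal Training.** Barnfield et al. [8] prove the threshold $d^2=2n\log n$ for storing $n$ key–value pairs in a matrix, which was also predicted in [9]. There the constraints are linear in the weights and the load is polynomial. Here they are nonconvex and the load is exponential in $D$.

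The closest mathematical analogue is the negative perceptron. Montanari, Zhong and Zhou [10] show that, as the margin $\kappa\to-\infty$, it is satisfiable until a random weight vector violates about $\log|\kappa|$ constraints per parameter. Their efficient algorithm reaches about one. Our results have the same form with $|\kappa|\asymp\sqrt D$. They do not follow from [10], because our constraints are nonlinear, share memories, and have violation probabilities that depend on $W$.

**Data-Dependent Projections.** Projection pursuit theory [11, 12] describes empirical laws of projections of fixed dimension at proportional sample size. Optimal Johnson–Lindenstrauss bounds [13, 14] fix the worst-case target dimension up to a constant factor. Neither determines the capacity exponent here.

**Borrowed Techniques.** Testing a net of linear maps against Gaussian points appears in [13]. Strengthening a weak second moment bound by concentration is due to Frieze [16]. Correcting errors with fresh coordinate blocks goes back to Kim and Roche [15], and a reserved repair block is used in [8]. Theorem 2.3 adapts the counting bound for perfect hashing [17].

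## B Proofs of Main Text

### B.1 Preliminaries

We rescale the memories to be standard Gaussian, and put $\eta=1/\log D$. When a lemma is used at a level $\rho+o(1)$, we apply it with $\rho_0/2$ in place of $\rho_0$.

**Caps.** The density of $\langle u,v\rangle$ is proportional to $(1-t^2)^{(D-3)/2}$. Hence $p(t)$ is log-concave, and $-p'(t)/p(t)\asymp D$ on compact subsets of $(0,1)$. For $h\ge0$ this gives
$$p(\rho+h/D)\le e^{-ch}p,\qquad p(\rho-h/D)\le e^{Ch}p,\qquad p(\rho+o(1/D))=(1+o(1))p.\tag{B.1}$$

**Linearization.** Let $a,a'$ be the gradients of $\cos(x,x')$ in $x$ and $x'$. Then $|a|=\sqrt{1-\cos^2(x,x')}/|x|$. Whenever both cosines are defined,
$$\big|\cos(x+y,x'+y')-\cos(x,x')-\langle a,y\rangle-\langle a',y'\rangle\big|\le C\Big(\frac{|y|^2}{|x|^2}+\frac{|y'|^2}{|x'|^2}\Big).\tag{B.2}$$
This is Taylor's theorem if $|y|/|x|$ and $|y'|/|x'|$ are at most $1/2$. Otherwise it follows from $|\cos|\le1$.

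**Gaussian estimates.** We use Bernstein's inequality, Gaussian concentration for Lipschitz functions, and the following standard facts [19, 20].

- $\mathbb P(\chi^2_n\le xn)\le(ex)^{n/2}$.
- For $n\ge m$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$, except with probability $2e^{-ct^2}$.
- For a standard Gaussian vector $G$ and a closed set $\mathcal A$, we have $\mathbb P(\mathrm{dist}(G,\mathcal A)>r)\le e^{-r^2/4}/\mathbb P(G\in\mathcal A)$.

Call $g\in\mathbb R^D$ *regular* if $c_0\sqrt D\le|g|\le C_0\sqrt D$. Since $p\ge e^{-CD}$, we can fix $c_0,C_0$ so that a standard Gaussian vector is irregular with probability at most $p$.

**Lemma B.1.** Let $X_1,\dots,X_M$ be i.i.d., split into groups of size at most $m$. Given them, join each pair within a group independently with probability $\kappa(X_\mu,X_\nu)$, where $\kappa$ is symmetric. Let $\Lambda$ be the expected number of edges. Suppose $\mathbb E[\kappa(X_1,X_2)\mid X_1]\le\bar p$ almost surely, and $m\bar p\le1/10$. Then
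$$\mathbb P(\text{no edge})\le e^{-\Lambda(1-2m\bar p)},\qquad \mathbb P(\text{no matching of size }k)\le\eta^{-2k}e^{-\Lambda(1-\eta)^2(1-2m\bar p)}.$$

*Proof.* Suen's inequality [18] states that indicators $I_i$ with a dependency graph $\sim$ satisfy $\mathbb P(\sum I_i=0)\le\exp(-\sum\mathbb EI_i+\Delta e^{2\delta})$. Here $\Delta$ is the sum of $\mathbb EI_iI_j$ over unordered pairs $i\sim j$, and $\delta=\max_i\sum_{j\sim i}\mathbb EI_j$. Declare two edges adjacent if they share a vertex. Then $\Delta\le\Lambda m\bar p$ and $\delta\le2m\bar p$, which gives the first bound.

A graph with no matching of size $k$ has a vertex cover of size at most $2k$. Delete each vertex independently with probability $\eta$. This removes all edges of such a graph with probability at least $\eta^{2k}$. The thinned graph is of the same type and has $(1-\eta)^2\Lambda$ expected edges. Apply the first bound to it. ∎

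### B.2 Proof of Theorem 2.1: Upper Bound

The first lemma says that distortion cannot reduce collisions. It also selects collisions that are spread over many memories and have features of controlled length.

**Lemma B.2.** Let $S\in\mathbb R^{D\times D}$ be invertible with $\|S\|_F^2\ge D/2$. Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^D$. There is a symmetric function $\kappa(g,g')\in[0,1]$ such that, uniformly in $S$:

- (a) if $\kappa>0$, then $\cos(Sg,Sg')>\rho$, $\ |Sg|,|Sg'|\ge c\eta\sqrt D$, and $|g|,|g'|\le2\sqrt D$;
- (b) $\mathbb E\kappa\ge(1-o(1))p$;
- (c) $\mathbb E[\kappa\mid g]\le CDp$.

*Proof.* Let $u,u'$ be the directions of $g,g'$, and let $P$ be the plane they span. Given $P$, the vector $u$ is uniform on its unit circle, and $u'$ is $u$ rotated by $\pm\phi$. The sign is fair, and $\phi\in[0,\pi]$ has density proportional to $\sin^{D-2}\phi$. The position of $u$, the sign, $\phi$ and the two norms are conditionally independent. Let $F$ be the distribution function of $\phi$. With $\theta=\arccos\rho$ we have $F(\theta)=p$.

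Let $s_1\ge s_2$ be the singular values of $T=S|_P$. Fix a constant $K\ge2$ with $2\sqrt3/K<\theta$, and define
$$\mathcal C=\{\cos(Tu,Tu')>\rho,\ \ |Tu|,|Tu'|\ge s_1/K\},\qquad\pi_P=\mathbb P(\mathcal C\mid P).$$
We claim that for every $P$,
$$\pi_P\ge p,\qquad\mathbb P(\mathcal C\mid P,u)\le CD\,\pi_P.\tag{B.3}$$

*Case 1: $s_1/s_2>K$.* Since $\phi\to\pi/2$ in probability, with probability at least $c$ both $u$ and $u'$ lie within angle $\pi/3$ of a fixed top right singular vector $v$. Their images then have norm at least $s_1/2$ and lie within angle $\sqrt3/K$ of $Tv$. Thus $\pi_P\ge c$, and (B.3) follows.

*Case 2: $r=s_1/s_2\le K$.* The norm conditions in $\mathcal C$ hold automatically. Identify $P$ and its image with $\mathbb C$ so that $T=\mathrm{diag}(s_1,s_2)$. A direct computation gives
$$T^{-1}(e^{i\theta}Tu)=wu+w'\bar u,\qquad w=\cos\theta+i\,\frac{r+r^{-1}}2\sin\theta,\qquad w'=i\,\frac{r-r^{-1}}2\sin\theta .$$
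For the positive sign, $\mathcal C$ is therefore the event $\phi<\alpha(u)$, where $\alpha(u)=\arg(w+w'\bar u^2)$. For the negative sign it is $\phi<\alpha(\bar u)$.

The disc with center $w$ and radius $|w'|$ lies in a fixed compact subset of the open upper half-plane. The function $\arg$ is harmonic there, so the mean value property gives
$$\mathbb E\,\alpha(u)=\arg w\ge\theta .$$

The function $F$ is convex on $[0,\pi/2]$ and at least $1/2$ on $[\pi/2,\pi]$. Its tangent at $\theta$ is at most $CDp<1/2$ on $[0,\pi]$. Hence $F$ lies above this tangent on all of $[0,\pi]$, and
$$\pi_P=\mathbb EF(\alpha(u))\ge p+F'(\theta)\,(\mathbb E\alpha(u)-\theta)\ge p .$$

Moreover, $\alpha$ is $C$-Lipschitz and at least $c$, and $F'/F\le CD$ on $[c,\pi]$. So $\log F(\alpha(u))$ is $CD$-Lipschitz on the circle. The maximum of $F(\alpha(u))$ is therefore at most $CD$ times its mean. This proves (B.3).

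Now define
$$\kappa=\frac p{\pi_P}\,\mathbf 1_{\mathcal C}\,\mathbf 1\{s_1\ge\eta\}\,\mathbf 1\{\sqrt D/2\le|g|,|g'|\le2\sqrt D\}.$$
Property (a) holds by construction, and (c) follows from (B.3). Also $\mathbb E\kappa=(1-o(1))\,p\,\mathbb P(s_1\ge\eta)$. Finally $s_1\ge|Sg|/|g|$, and
$$\mathbb P(|Sg|\le2\eta\sqrt D)\le e\,\mathbb Ee^{-|Sg|^2/(4\eta^2D)}\le e\Big(1+\frac{\|S\|_F^2}{2\eta^2D}\Big)^{-1/2}\le C\eta .$$
This proves (b). ∎

**Proposition B.3.** Let $d\ge D$ and fix $\epsilon>0$. Split the memories into groups of size at most $m$, where $mDp\to0$. Suppose the number $Q$ of pairs within groups satisfies
$$Qp\ge\tfrac{1+\epsilon}2\,D(d+5D)\log D .$$
Then w.h.p. no $W$ stores the memories.

*Proof.* Normalize $\|W\|_F^2=D$. Put $\sigma=\eta^3/\sqrt D$, $k=dD$ and $t=4dD\log D$.

*Step 1: Nets.* Let $\mathcal N_1$ be a maximal subset of the Frobenius ball of radius $\sqrt D$ that is $\sigma$-separated in operator norm. Operator balls of radius $\sigma/2$ around its points have disjoint interiors and lie in the Frobenius ball of radius $2\sqrt D$.

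A Gaussian $D\times d$ matrix w.h.p. has $\|G\|\le3\sqrt d$ and $\|G\|_F\ge\sqrt{dD}/2$. So the unit operator ball contains at least half of the Frobenius ball of radius $\sqrt D/6$. Comparing volumes gives $|\mathcal N_1|\le2(24/\sigma)^{dD}$.

Let $\mathcal N_2$ be a Frobenius $D^{-2}$-net of $\{S\in\mathbb R^{D\times D}:D/2\le\|S\|_F^2\le D\}$ consisting of invertible members of that set. We may take $|\mathcal N_2|\le(CD^{5/2})^{D^2}$. Then
$$\log\big(|\mathcal N_1||\mathcal N_2|\eta^{-2k}\big)\le\tfrac{1+o(1)}2D(d+5D)\log D\le(\tfrac34+o(1))\,t.\tag{B.4}$$

For each $W_1\in\mathcal N_1$, fix orthonormal coordinates in which its last $d-D$ columns vanish. Write $\xi_\mu=(g_\mu,z_\mu)$ in these coordinates. For every $W$ there is $(W_1,S)\in\mathcal N_1\times\mathcal N_2$ such that $W=[S',E]$ with $\|E\|\le\sigma$ and $\|S'-S\|\le D^{-2}$.

*Step 2: Many disjoint collisions.* Fix $(W_1,S)$. Apply Lemma B.2 at level $\rho+\eta/D$, and then Lemma B.1. Except with probability $\eta^{-2k}e^{-(1-o(1))Qp}$, there are $k$ disjoint pairs satisfying (a) at that level. Choose them using only the $g_\mu$ and the edge coins, so that they are independent of the $z_\mu$.

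For a matched index $\mu$, let $a_\mu$ be the gradient of the cosine of its pair with respect to $Sg_\mu$. By (a), $|a_\mu|\le C/(\eta\sqrt D)$.

*Step 3: Uniform control of $E$.* Except with probability $Ce^{-t}$, every $E$ with $\|E\|\le\sigma$ satisfies
$$\sum_\mu\langle a_\mu,Ez_\mu\rangle^2\le\frac{Ct\sigma^2}{\eta^2D},\qquad\sum_\mu|Ez_\mu|^2\le Ct\sigma^2D,\tag{B.5}$$
where the sums run over the $2k$ matched indices.

Indeed, for fixed $E$ the first sum is stochastically at most $\sigma^2\max|a_\mu|^2\chi^2_{2k}$. So the first bound fails with probability at most $e^{-2t}$. The square root of the sum is a seminorm in $E$. It therefore suffices to check a $\sigma/2$-net of the operator ball, which has at most $5^{dD}\le e^t$ points. The second sum is at most $\|E\|_F^2\|Z\|^2$, where $Z$ has the matched $z_\mu$ as columns, and $\|Z\|^2\le Ct$ except with probability $2e^{-t}$.

*Step 4: Conclusion.* By (B.4), w.h.p. Steps 2 and 3 succeed for all $(W_1,S)$. Take any $W$ with every $W\xi_\mu\neq0$. For matched $\mu$,
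$$W\xi_\mu=Sg_\mu+(S'-S)g_\mu+Ez_\mu,\qquad|(S'-S)g_\mu|\le2D^{-3/2}.$$
Use (B.2), (B.5), Cauchy–Schwarz and $t/k=4/\eta$. The average absolute change in cosine over the matched pairs is at most
$$C\Big(\frac{\eta^{3/2}}D+\frac{\eta^3}D+\frac1{\eta D^2}\Big)=o(\eta/D).$$
Each matched pair started above $\rho+\eta/D$, so some pair still collides under $W$. ∎

Suppose $d\le D^{-4}/p$. Take a single group of size $M=\lfloor\sqrt{(1+\epsilon)D(d+5D)\log D/p}\rfloor$. Then $MDp\to0$, and Proposition B.3 with $\epsilon/2$ gives the upper bound of Theorem 2.1.

### B.3 Proof of Theorem 2.1: Lower Bound

Here and in Appendix B.5 we have $M^2p\le dD\log D$ and $d\le D^{-C_\star}/p$. Therefore
$$Mp\le D^{1-C_\star/2},\qquad\log M\le CD.\tag{B.6}$$
We take $C_\star\ge26$. A *projection* is a $D\times d$ matrix with orthonormal rows.

**Lemma B.4 (Decorrelation).** For projections $U,U'$ put $s=D-\|U'U^{\mathsf T}\|_F^2$. Let $q$ be the probability that two independent memories collide under $U'$, given that they collide under $U$. Then $q\le Ce^{-cs}$.

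*Proof.* Let $\mathsf C,\mathsf S$ be the diagonal matrices of cosines and sines of the principal angles, so that $\mathrm{tr}\,\mathsf S^2=s\le D$. After rotating the two feature spaces, the images of the pair are $X$ and $X'=\mathsf CX+\mathsf SY$. Here $X,Y$ are independent standard Gaussian $D\times2$ matrices. The Gram matrices $G=X^{\mathsf T}X$ and $G'=X'^{\mathsf T}X'$ satisfy
$$G'=G-X^{\mathsf T}\mathsf S^2X+Y^{\mathsf T}\mathsf S^2Y+X^{\mathsf T}\mathsf{CS}Y+Y^{\mathsf T}\mathsf{CS}X .$$

Collision under $U$ depends only on $G$. By rotation invariance we may write $X=Z(Z^{\mathsf T}Z)^{-1/2}G^{1/2}$, with $Z$ standard Gaussian and independent of $(G,Y)$. Fix a small constant $\delta$. Given the collision, the following hold except with probability $Ce^{-cs}$:

- $\|Z^{\mathsf T}Z-DI\|\le\delta D$, and each of $Z^{\mathsf T}\mathsf S^2Z-sI$, $Y^{\mathsf T}\mathsf S^2Y-sI$ and $Z^{\mathsf T}\mathsf{CS}Y$ has norm at most $\delta s$. This is Bernstein's inequality.
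- $|G_{ii}-D|\le\delta D$ for $i=1,2$, because norms are independent of angles.
- $\rho<G_{12}/\sqrt{G_{11}G_{22}}\le\rho+\delta s/D$, by (B.1).

On this event $X^{\mathsf T}\mathsf S^2X=(s/D)G+O(\delta s)$, and the cross terms are $O(\delta s)$. Thus $G'_{ii}=G_{ii}+O(\delta s)$ and $G'_{12}=G_{12}-\rho s+O(\delta s)$. For small $\delta$,
$$G'_{12}-\rho\sqrt{G'_{11}G'_{22}}\le-\rho s+O(\delta s)\le0,$$
so the pair does not collide under $U'$. ∎

**Lemma B.5 (Second Moment).** Fix $\epsilon>0$. Let $d\ge2D$, $N=D(d-D)$ and $\Lambda=\binom M2p$. Suppose $\Lambda\le\frac{1-\epsilon}2N\log D$ and $Mp\le D^{-11}$. With probability at least $(1-o(1))e^{-\Lambda D^{-10}}$, some projection $U$ stores the memories and makes every $U\xi_\mu$ regular.

*Proof.* Let $\mathcal V$ be the Haar measure of the set of such $U$. For fixed $U$, expose the directions one at a time. The norms are independent of them, so
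$$\mathbb E\mathcal V\ge(1-o(1))\prod_{i<M}(1-ip)\ge(1-o(1))e^{-\Lambda(1+Mp)}.$$
For fixed $U,U'$, join two memories if they collide under either map. This graph has $\Lambda(2-q)$ expected edges, and we may take $\bar p=2p$. Lemma B.1 gives
$$\mathbb E\mathcal V^2/(\mathbb E\mathcal V)^2\le(1+o(1))\,e^{10\Lambda Mp}\,\mathbb E_{U,U'}e^{\Lambda q}.$$

To bound the last factor, take $U=[I,0]$ and $U'=(GG^{\mathsf T})^{-1/2}G$, where $G=[G_1,G_2]$ is standard Gaussian and $G_1$ is square. Then $s\ge\|G_2\|_F^2/\|G\|^2$. The event $\|G\|\le3\sqrt d$ is independent of $U'$ and has probability at least $1/2$. With $K=\log^2D$,
$$\mathbb P(s\le K)\le2\,\mathbb P(\chi_N^2\le9Kd)\le2(18eK/D)^{N/2}=o(e^{-\Lambda}).$$

For $s>K$, Lemma B.4 gives $q\le D^{-11}$. So $\mathbb Ee^{\Lambda q}\le o(1)+e^{\Lambda D^{-11}}$. The claim follows from $\mathbb P(\mathcal V>0)\ge(\mathbb E\mathcal V)^2/\mathbb E\mathcal V^2$. ∎

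**Lemma B.6 (Repair).** Assume (B.6). Fix $x_1,\dots,x_M\in\mathbb R^D$ and a set $B$ of indices with
$$\sum_{\mu\in B}(D+|x_\mu|^2)\le nD^{-3}.$$
Suppose the vectors outside $B$ have norms at least $c\sqrt D$ and pairwise cosines at most $\rho-\eta/D$. Let $z_\mu\in\mathbb R^n$ be independent standard Gaussian vectors. W.h.p. one finds in polynomial time a matrix $E$ such that the vectors $x_\mu+Ez_\mu$ are nonzero and have pairwise cosines at most $\rho$.

*Proof.* If $B$ is empty, take $E=0$. Otherwise, for each $\mu\in B$ in turn, choose a target $x'_\mu$ of norm $\sqrt D$. Require cosine at most $\rho-\eta/D$ with all earlier targets and all vectors outside $B$. A random direction works with probability $1-O(Mp)$.

Let $Z_B$ have columns $z_\mu$, $\mu\in B$. Since $|B|\le nD^{-4}$, w.h.p. its least singular value is at least $\sqrt n/2$. The least-norm solution of $Ez_\mu=x'_\mu-x_\mu$, $\mu\in B$, then satisfies $\|E\|_F^2\le8D^{-3}$.

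This matrix is independent of the remaining $z_\mu$. By Gaussian concentration and $\log M\le CD$, w.h.p. $|Ez_\mu|\le C\sqrt D\,\|E\|_F\le C/D$ for all $\mu\notin B$. These directions move by $O(D^{-3/2})=o(\eta/D)$, so no collision appears. ∎

*Proof of the lower bound.* We may assume $\epsilon<1$. Let $M=\lceil\sqrt{(1-\epsilon)D(d-D)\log D/p}\rceil$. If $d\le D^8$, then $\Lambda D^{-10}\to0$, and Lemma B.5 with $\epsilon/2$ finishes the proof.

Suppose $d>D^8$. Reserve $n=\lceil d/D\rceil$ coordinates. Apply Lemma B.5 to the others, at level $\rho-2\eta/D$ and with $\epsilon/2$. Its hypotheses hold by (B.1) and (B.6). The data matrices for which its conclusion holds form a closed set of Gaussian measure at least $\frac12\exp(-dD^{-9}\log D)$.

Put $r^2=dD^{-7}\ge D$. By concentration, w.h.p. our data lie within Frobenius distance $r$ of a matrix in this set. Let $U$ be a projection that works for that matrix, with regular images $x'_\mu$. Let $x_\mu$ be the images of our data under $U$. Then $\sum_\mu|x_\mu-x'_\mu|^2\le r^2$.

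Let $B=\{\mu:|x_\mu-x'_\mu|>\eta^2/\sqrt D\}$, so that $|B|\le r^2D/\eta^4$. Outside $B$, norms are at least $c_0\sqrt D/2$ and cosines are at most $\rho-2\eta/D+O(\eta^2/D)$. Also
$$\sum_{\mu\in B}(D+|x_\mu|^2)\le Cr^2D^2/\eta^4=CdD^{-5}\log^4D\le nD^{-3}.$$
The reserved coordinates are independent of all these choices. Lemma B.6 gives $E$ such that $[U,E]$ stores every memory. ∎

### B.4 Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* Always $M^\star\le A$. If $d\le D^{-4}/p$, Appendix B.2 gives $M^\star\le D\sqrt{d/p}$ w.h.p. Otherwise use groups of size $m=\lfloor1/(D^2p)\rfloor$, and let $M$ be a multiple of $m$ in $[dD^4,2dD^4]$. Then $Qp=M(m-1)p/2\ge dD^2/3$. Proposition B.3 gives $M^\star\le2dD^4$ w.h.p.

For the lower bound, the first $d$ memories are almost surely linearly independent and can be sent anywhere. So $M^\star\ge\min\{A,d\}$, which settles $d\ge1/p$. Theorem 2.1 covers $2D\le d\le D^{-C_\star}/p$. For $D^{-C_\star}/p<d<1/p$, apply it to the first $\lfloor D^{-C_\star}/p\rfloor$ coordinates. For $d<2D$, a fixed projection stores $\lfloor D^{-1}p^{-1/2}\rfloor$ memories w.h.p., by a union bound. ∎

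*Proof of Theorem 2.3.* We may assume $M\le A$. Draw $2A$ independent memories and take a uniformly random subset of size $M$, which has the required law. Condition on the $2A$ memories.

Each $\Phi$ defines a graph on them whose edges are the noncolliding pairs. Sauer's lemma [21] says that a class of VC dimension $V$ has at most $(n+1)^V$ traces on $n$ elements. So at most $(2A)^{2V}$ graphs arise.

None of these graphs has a clique of size $A+1$. By Zykov's theorem [22], such a graph has at most as many $M$-cliques as the complete $A$-partite graph with parts of size two. The random subset is therefore a clique of a given graph with probability at most
$$\frac{2^M\binom AM}{\binom{2A}M}=\prod_{i<M}\Big(1-\frac i{2A-i}\Big)\le e^{-M(M-1)/(4A)}.$$
A union bound over the graphs completes the proof. ∎

### B.5 Proof of Theorem 3.1

**Lemma B.7 (Steer).** Let $n\ge D$, and fix $\delta_1,\dots,\delta_M\in\mathbb R^D$ with $\sum_\mu\delta_\mu\delta_\mu^{\mathsf T}\preceq n\sigma^2I$. Let $z_\mu\in\mathbb R^n$ be independent standard Gaussian vectors. Using extra randomness, one computes in polynomial time $E$, $R$ and $\gamma_\mu$ such that
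$$Ez_\mu=R\delta_\mu+\sigma\gamma_\mu\quad\text{for all }\mu.$$
The $\gamma_\mu$ are independent standard Gaussian vectors in $\mathbb R^D$. Except with probability $Ce^{-cD}$, we have $\|R-I\|\le C\sqrt{D/n}$.

*Proof.* Let $Q_0$ have columns $\delta_\mu/(\sigma\sqrt n)$. Then $Q=[Q_0,(I-Q_0Q_0^{\mathsf T})^{1/2}]$ has orthonormal rows. Let $Z$ consist of the columns $z_\mu$ and $D$ further Gaussian columns. The matrix $Y=ZQ^{\mathsf T}$ is standard Gaussian and independent of $Z(I-Q^{\mathsf T}Q)$.

Put $O=(Y^{\mathsf T}Y)^{-1/2}Y^{\mathsf T}$, which has orthonormal rows, and put $E=\sigma O$. Take an independent standard Gaussian $Y'\in\mathbb R^{D\times D}$. Then
$$\Gamma=OZ(I-Q^{\mathsf T}Q)+Y'Q$$
is standard Gaussian, and $EZ=\sigma\Gamma+\sigma\big((Y^{\mathsf T}Y)^{1/2}-Y'\big)Q$. Let $\gamma_\mu$ be the first $M$ columns of $\Gamma$, and let $R=((Y^{\mathsf T}Y)^{1/2}-Y')/\sqrt n$. The singular value estimate bounds $\|R-I\|$. ∎

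*Proof of Theorem 3.1.* Write $L=M^2p\le c_1dD$. We choose constants in the order $\tau,c_1,C_1,C_\star$. If the algorithm aborts, we continue its recursion with fresh Gaussian vectors $\gamma^j_\mu$ for the analysis.

Apply Lemma B.7 conditionally on the earlier rounds. It shows that all the $g_\mu$ and $\gamma_\mu^j$ are independent standard Gaussian vectors. By (B.6), w.h.p. they are all regular. W.h.p. the matrices $R_j$ of all completed rounds satisfy $\|R_j-I\|\le C\log^{-3/2}D$, because $n_j\ge cD\log^3D$.

*Step 1: The pushes decay.* Condition on the $g_\mu$, and consider a pair whose two vectors $g_\mu,g_\nu$ are regular. If $\tau\le c_0/2$, the $\zeta_e^j$ are independent over $j$, centered Gaussian, and of variance at most $16^{-j}$. The recursion gives
$$b_e^j\le\ell_j+\zeta_e^j,\qquad b_e^j\le b_e^0+\sum_{i\le j}\zeta^i_e .$$
Hence for $j\ge2$ we have $m_e^j\le(\zeta_e^{j-1}-2^{1-j})_+$. Moreover $m_e^j=0$ unless $\sum_{i<j}\zeta_e^i>-3-b_e^0$. Also $m_e^1=(b_e^0+3)_+$.

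By Cauchy–Schwarz and Gaussian tail bounds, for $r\in\{2,4\}$ and all $j$,
$$\mathbb E[(m_e^j)^r\mid g]\le Ce^{-c4^j}\psi(b_e^0),$$
where $\psi(b)=(1+b)^4$ for $b\ge0$ and $\psi(b)=e^{-cb^2}$ for $b<0$. By (B.1), $\mathbb E\psi(b_e^0)\le Cp$.

Let $\hat m_e^j=m_e^j$ if $|b_e^0|\le H$ and $g_\mu,g_\nu$ are regular, and let $\hat m_e^j=0$ otherwise. We have shown that
$$\mathbb E(\hat m_e^j)^r\le Cp\,e^{-c4^j},\qquad r\in\{2,4\}.\tag{B.7}$$

*Step 2: The algorithm does not abort.* Put
$$\Sigma_j=\sum_e(\hat m_e^j)^2\,a_ea_e^{\mathsf T}/|a_e|^2,$$
summed over all pairs. When all $g_\mu$ are regular, active pairs have $|a_e|^2\ge cD$. So the hypothesis of Lemma B.7 holds in round $j$ provided that
$$\|\Sigma_j\|\le c\,\tau^2d\,32^{-j}.\tag{B.8}$$

By rotation invariance, $\mathbb E\Sigma_j$ is a multiple of the identity. By (B.7) its norm is at most $C(L/D)e^{-c4^j}$. For small $c_1$, this is at most half the right side of (B.8) for every $j$.

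Summands indexed by disjoint pairs are independent. If $e$ and $e'$ share one index, then $b^0_{e'}$ is independent of all the Gaussian vectors attached to the endpoints of $e$. Using $2xy\le x^2+y^2$, (B.1) and (B.7), we get $\mathbb E(\hat m^j_e\hat m^j_{e'})^2\le Cp^2e^{CH}e^{-c4^j}$. Therefore
$$\mathbb E\|\Sigma_j-\mathbb E\Sigma_j\|_F^2\le CLe^{-c4^j}(1+Mpe^{CH})\le CLe^{-c4^j},$$
where the last step uses (B.6) with $C_\star$ large. By Chebyshev's inequality, (B.8) fails for some $j$ with probability $O(L/d^2)=O(D/d)=o(1)$.

*Step 3: Few pairs are bad.* Call a pair $e$ *bad* if one of the following holds:

1. $b_e^0>H$;
2. $|b_e^0|\le H$ and $e$ is not active;
3. $\sum_j|\zeta_e^j|>\frac14\max\{H,|b_e^0|\}$;
4. $|b_e^0|\le H$ and $\zeta_e^J>1/2$.

Consider pairs with $g_\mu,g_\nu$ regular. By (B.1) and Gaussian tail bounds, the expected numbers of the four types are at most
$$Le^{-cH},\qquad 2LMp\,e^{C(H+H')},\qquad CLe^{-cH^2},\qquad Le^{CH-16^J/8}.$$
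Recall that $16^J\ge\log^4D$. Choosing $C_1$ and then $C_\star$ large makes each bound at most $LD^{-7}$. By Markov's inequality, w.h.p. there are at most $dD^{-5}$ bad pairs. Let $B$ be the set of their endpoints.

*Step 4: All other memories are separated.* After $J$ rounds, the unnormalized features are
$$x_\mu=g_\mu+y_\mu,\qquad y_\mu=\sum_j(R_j\delta_\mu^j+\sigma_j\gamma^j_\mu).$$
An active pair has total push $\sum_jm_e^j\le H+3+\sum_j|\zeta_e^j|$. By regularity this is $O(\sqrt D)$, so $|y_\mu|\le C$ for every $\mu$. If the pair is not bad, its total push is at most $2H$. Thus $|y_\mu|\le\tau C_0+o(1)$ for $\mu\notin B$.

Let $e=(\mu,\nu)$ avoid $B$, and put $\tilde b_e=b_e^0+\langle a_e,y_\mu\rangle+\langle a_e',y_\nu\rangle$. For small $\tau$, (B.2) gives
$$D\big(\cos(x_\mu,x_\nu)-\rho\big)\le\tilde b_e+\tfrac12 .$$
Since $e$ is not bad, there are three cases.

- The pair $e$ is active. Then $\tilde b_e=b_e^J+O(H\log^{-3/2}D)\le-\frac32+o(1)$.
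- We have $b_e^0<-H$, and $e$ meets no active pair. Only noise acts on it, so $\tilde b_e\le\frac34b_e^0$.
- We have $b_e^0<-H$, and $e$ meets an active pair, so that $b_e^0<-H'$. By the formula for the gradient norm, a push of size $m$ at an endpoint changes $\tilde b_e$ by at most $2m/\sqrt{\rho_0}$. The pushes thus add at most $8H/\sqrt{\rho_0}=H'/2$. The noise adds at most $|b_e^0|/4$. So $\tilde b_e\le\frac14b_e^0$.

In every case $\cos(x_\mu,x_\nu)\le\rho-\eta/D$.

*Step 5: Repair.* The last block has $n\ge d/4$ coordinates and is independent of everything so far. All $|x_\mu|$ are of order $\sqrt D$, so
$$\sum_{\mu\in B}(D+|x_\mu|^2)\le CdD^{-4}\le nD^{-3}.$$
By Lemma B.6, w.h.p. the returned matrix stores all $M$ memories. Each step scans the $\binom M2$ pairs or performs linear algebra on matrices with at most $M+d$ rows and columns. The running time is therefore polynomial. ∎
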